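\documentclass[11pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\vc}[1]{\bm{#1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{\Pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Omegan}{\widehat{\Omega}_n}
\newcommand{\lhat}{\widehat{\ell}_{n,k}}
\newcommand{\norm}[1]{\lVert {#1} \rVert}
\newcommand{\Mopt}{M_{\mathrm{opt}}}

\title{An elementary proof of asymptotic normality\\ for the M-estimator of spatial tail dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
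The pairwise M-estimator of Einmahl, Kiriliouk, Krajina and Segers is consistent and asymptotically normal, whether or not the stable tail dependence function is differentiable. A short, self-contained proof is given under the original assumptions. The ranks are removed by a counting inequality, applied at finitely many deterministic thresholds. After that, a variance bound for sums of indicators and Lindeberg's theorem suffice. No functional limit theorem, maximal inequality or quantile process is involved.
\end{abstract}

\noindent\textbf{Keywords:} asymptotic linearity; M-estimation; multivariate extremes; ranks; stable tail dependence function

\section{Introduction}

The dependence between extreme observations at several locations is summarized by the stable tail dependence function $\ell$. A parametric model for $\ell$ can be fitted by matching its integrals to those of a rank-based estimator. This was proposed by \citet{einmahl2008} in dimension two and by \citet{einmahl2012} in general dimension. \citet{einmahl2016} made the method practical for spatial data by integrating over bivariate margins and weighting the discrepancies with a random matrix. Their main result is that this pairwise M-estimator is consistent and asymptotically normal. The result does not require $\ell$ to be differentiable, and so it covers max-linear models.

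The difficult step is a central limit theorem for integrals of the rank-based estimator, for which \citet{einmahl2016} refer to \citet[Proposition~7.3]{einmahl2012}. The proof there combines a functional limit theorem for the multivariate tail empirical process, a Skorohod construction and the inversion lemma of \citet{vervaat1972}. \citet{bucher2014} opened a second route by developing weak convergence in a topology based on epigraphs and hypographs; see \citet{hu2022} for its use with integrals of the estimator. The least squares estimator of \citet{einmahl2018} avoids integration, but its treatment relies on \citet{einmahl2012} and on locally continuous partial derivatives. Recently, \citet{bucher2026} obtained uniform linearizations with finite-sample error bounds, under quantitative conditions on the derivatives of $\ell$, and applied them to M-estimators.

All these approaches control an empirical process uniformly over a continuum of thresholds. The reason is that ranking the data amounts to evaluating that process at random thresholds, namely order statistics.

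The purpose of this paper is to prove the theorems of \citet{einmahl2016}, in full, without such control. The rank-based estimator differs from the exceedance frequency at \emph{any} vector of thresholds by at most the errors in the marginal exceedance frequencies. To linearize the estimator at a given point, it is therefore enough to try finitely many deterministic thresholds and keep the one whose marginal counts fit best. Each of these thresholds is handled by computing a variance.

Several ingredients are borrowed. The counting inequality is a tail version of the familiar Lipschitz property of the empirical copula. Replacing a sample quantile by deterministic local perturbations of the true quantile is the idea of the proof of the Bahadur representation in \citet{ghosh1971}, and rounding to a grid is Le Cam's discretization device \citep[Section~5.7]{vaart1998}. That differentiability almost everywhere suffices under an integral sign was already exploited by \citet{einmahl2008,einmahl2012}. The implicit function theorem is the classical tool for minimum chi-square estimators \citep{chiang1956,ferguson1958}. The contribution here is the way the first three are combined in Lemma~\ref{lem:linear}, which takes the place of the empirical process theory.

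Section~\ref{sec:background} fixes the setting and lists the textbook facts that will be used. The estimator and the theorems are stated in Section~\ref{sec:M}, and Section~\ref{sec:comparison} compares the argument with its predecessors. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Background}
\label{sec:background}

\subsection{Multivariate extreme-value theory}

Consider an iid sample $\vc{X}_i=(X_{i1},\ldots,X_{id})$, $i=1,\ldots,n$, with continuous marginal distribution functions $F_1,\ldots,F_d$. The variables $U_{ij}=1-F_j(X_{ij})$ are uniform on $(0,1)$. Throughout, the limit
\begin{equation}\label{eq:ell}
  \ell(\vc{x})=\lim_{t\downarrow0}t^{-1}\,\Pr[U_{1j}\le tx_j\text{ for some }j],
  \qquad \vc{x}\in[0,\infty)^d,
\end{equation}
is supposed to exist. It is called the stable tail dependence function, and it is convex and homogeneous of order one \citep[Chapter~6]{dehaan2006}. By \eqref{eq:ell} it is non-decreasing and $1$-Lipschitz in each argument. Its right-hand partial derivatives $\dot\ell_j$ thus exist everywhere and lie in $[0,1]$. We write $\dot\ell=(\dot\ell_1,\ldots,\dot\ell_d)^T$, we let $\vc{e}_j$ be the $j$-th unit vector, and $\vee$ denotes the componentwise maximum.

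\subsection{Three textbook results}

Besides basic integration and probability theory, the proofs use the following facts.
\begin{itemize}
\item[(T1)] A finite convex function on an open convex subset of a Euclidean space is differentiable Lebesgue almost everywhere \citep[Theorem~25.5]{rockafellar1970}.
\item[(T2)] For each $n$, let $S_n$ be a sum of independent centred random vectors in $\RR^q$ with norms bounded by a constant $c_n$. If $c_n\to0$ and $\operatorname{Cov}(S_n)\to\Gamma$, then $S_n\dto\mathcal{N}_q(0,\Gamma)$. This is a special case of Lindeberg's theorem \citep[Proposition~2.27]{vaart1998}; $\Gamma$ may be singular.
\item[(T3)] Let $G$ be an $\RR^p$-valued $C^1$ map on a neighbourhood of $(\theta_0,w_0)\in\RR^p\times\RR^r$. Suppose that at this point $G=0$ and $\partial_\theta G$ is invertible. Then there are open sets $V\ni\theta_0$ and $N\ni w_0$, with $V\times N$ in the domain of $G$, and a $C^1$ map $h:N\to V$ such that $h(w)$ is the only zero of $G(\cdot,w)$ in $V$. The derivative of $h$ at $w_0$ is $-(\partial_\theta G)^{-1}\partial_wG$, evaluated at $(\theta_0,w_0)$ \citep[Theorem~9.28]{rudin1976}.
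\end{itemize}

\section{M-estimator}
\label{sec:M}

\subsection{Estimation}

Write $R_{ij}^n$ for the rank of $X_{ij}$ within the $j$-th column of the data. For $k\in\{1,\ldots,n\}$, the empirical stable tail dependence function \citep{huang1992,drees1998} is taken in the form
\[
  \lhat(\vc{x})=\frac1k\sum_{i=1}^n\mathbf{1}\bigl\{R_{ij}^n>n+\tfrac12-kx_j\text{ for some }j\bigr\}.
\]
Suppose that $\ell=\ell(\cdot\,;\theta_0)$ is a member of a family $\{\ell(\cdot\,;\theta):\theta\in\Theta\}$ of stable tail dependence functions, where $\Theta\subset\RR^p$. Select $q\ge p$ distinct pairs $\pi(1),\ldots,\pi(q)$ of coordinates. If $\pi(m)=(u,v)$, with $u<v$, let $\mu_m$ be the image of Lebesgue measure on $[0,1]^2$ under $(x_u,x_v)\mapsto x_u\vc{e}_u+x_v\vc{e}_v$. With $\mu=(\mu_1,\ldots,\mu_q)^T$, define the vectors
\[
  y_n=\int\lhat\,\diff\mu,\qquad
  \psi(\theta)=\int\ell(\cdot\,;\theta)\,\diff\mu,\qquad
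  y_0=\psi(\theta_0).
\]
For a symmetric, positive definite $q\times q$ matrix $A$, put $\norm{y}_A^2=y^TAy$. Given a possibly random matrix $\Omegan$ of this kind, the pairwise M-estimator $\widehat\theta_n$ is the minimizer of
\begin{equation}\label{eq:criterion}
  \theta\mapsto\norm{y_n-\psi(\theta)}_{\Omegan}^2,\qquad\theta\in\Theta.
\end{equation}

\subsection{Asymptotic results and the weight matrix}

Let $W$ be a centred Gaussian process on $[0,\infty)^d$ with
\begin{equation}\label{eq:cov}
  \EE[W(\vc{x})W(\vc{x}')]=\ell(\vc{x})+\ell(\vc{x}')-\ell(\vc{x}\vee\vc{x}').
\end{equation}
This is the process $W_\ell$ of \citet{einmahl2016}. Indeed, their covariance is $\Lambda(A_{\vc{x}}\cap A_{\vc{x}'})$, where $A_{\vc{x}}=\{\vc{w}:w_j\le x_j\text{ for some }j\}$ and the measure $\Lambda$ satisfies $\Lambda(A_{\vc{x}})=\ell(\vc{x})$, and we have $A_{\vc{x}}\cup A_{\vc{x}'}=A_{\vc{x}\vee\vc{x}'}$. Put
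\[
  B(\vc{x})=W(\vc{x})-\sum_{j=1}^d\dot\ell_j(\vc{x})\,W(x_j\vc{e}_j),
\]
and let $\Gamma(\theta_0)$ be the $q\times q$ matrix with entries
\begin{equation}\label{eq:gamma}
  \Gamma_{mm'}(\theta_0)=\iint\EE[B(\vc{x})B(\vc{x}')]\,\mu_m(\diff\vc{x})\,\mu_{m'}(\diff\vc{x}').
\end{equation}
The matrix $\Gamma(\theta)$ is obtained in the same way from $\ell(\cdot\,;\theta)$. The use of right-hand derivatives is only a convention: terms with $x_j=0$ vanish, and by (T1) the bivariate margins of $\ell$ are differentiable almost everywhere. The Jacobian matrix of $\psi$ is denoted by $\dot\psi$.

The next three statements are Theorems~3.1 and~3.2 and Corollary~3.3 of \citet{einmahl2016}.

\begin{thm}[Existence, uniqueness and consistency]\label{thm:cons}
Suppose that $\psi:\Theta\to\psi(\Theta)$ is a homeomorphism, that $\theta_0$ is interior to $\Theta$, and that $k=k_n\to\infty$ with $k/n\to0$. Suppose further that
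\begin{itemize}
\item[(C1)] $\psi$ is $C^2$ near $\theta_0$ and $\dot\psi(\theta_0)$ has rank $p$;
\item[(C2)] $\Omegan\pto\Omega$ for a symmetric, positive definite matrix $\Omega$.
\end{itemize}
Then the probability that \eqref{eq:criterion} has exactly one minimizer $\widehat\theta_n$ tends to one, and $\widehat\theta_n\pto\theta_0$.
\end{thm}

Write $\Delta_{d-1}=\{\vc{x}\in[0,1]^d:\norm{\vc{x}}_1=1\}$ and $J=\dot\psi(\theta_0)$.

\begin{thm}[Asymptotic normality]\label{thm:an}
In the setting of Theorem~\ref{thm:cons}, suppose that for some $\alpha>0$,
\begin{itemize}
\item[(C3)] $\sup_{\vc{x}\in\Delta_{d-1}}\bigl|t^{-1}\Pr[U_{1j}\le tx_j\text{ for some }j]-\ell(\vc{x})\bigr|=O(t^\alpha)$ as $t\downarrow0$;
\item[(C4)] $k\to\infty$ and $k=o(n^{2\alpha/(1+2\alpha)})$.
\end{itemize}
Then $\sqrt{k}\,(\widehat\theta_n-\theta_0)\dto\mathcal{N}_p(0,M(\theta_0))$, where
\[
  M(\theta_0)=(J^T\Omega J)^{-1}\,J^T\Omega\,\Gamma(\theta_0)\,\Omega J\,(J^T\Omega J)^{-1}.
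\]
\end{thm}

The last statement involves the spectral measure $H_\theta$, the finite measure on $\Delta_{d-1}$ for which $\ell(\vc{x};\theta)=\int\max_j(w_jx_j)\,H_\theta(\diff\vc{w})$.

\begin{cor}[Optimal weight matrix]\label{cor:opt}
Keep the assumptions of Theorem~\ref{thm:an} other than (C2), and suppose that
\begin{itemize}
\item[(C5)] $\Gamma(\theta)$ is invertible at every interior point $\theta$ of $\Theta$;
\item[(C6)] $H_\theta\to H_{\theta_0}$ weakly as $\theta\to\theta_0$.
\end{itemize}
If $\Omegan=\Gamma(\widehat\theta_n^{(0)})^{-1}$ with $\widehat\theta_n^{(0)}\pto\theta_0$, then $\sqrt{k}\,(\widehat\theta_n-\theta_0)\dto\mathcal{N}_p(0,\Mopt)$, where $\Mopt=(J^T\Gamma(\theta_0)^{-1}J)^{-1}$. Moreover, $M(\theta_0)-\Mopt$ is positive semi-definite for every symmetric, positive definite $\Omega$.
\end{cor}

\section{Comparison with earlier proofs}
\label{sec:comparison}

The original argument writes $\lhat(\vc{x})$ as a tail empirical function evaluated at a vector of rescaled order statistics. It then needs weak convergence of the tail empirical process, including tightness, to deal with the random argument. It needs Vervaat's lemma to find the limit of the order statistics, and a Skorohod construction to pass to the limit pathwise under the integral. The route of \citet{bucher2014} also starts from a functional limit theorem and an inversion, and adds a weak convergence theory for a new semimetric.

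Here, inversion is replaced by the counting inequality of Lemma~\ref{lem:count}. Tightness is replaced by a sum over a finite grid whose size does not depend on $n$. The remainder is bounded in mean, so Fubini's theorem justifies the integration and no coupling is needed. On the parametric side, Lemma~\ref{lem:min} gives existence, uniqueness and the expansion of the estimator at once, without eigenvalue perturbation or convergence of random Hessians.

Pairs play no special role. With $g(\vc{x})\,\diff\vc{x}$ in place of $\mu$, for an integrable $g:[0,1]^d\to\RR^q$, the proof of \eqref{eq:clt} below yields Proposition~7.3 of \citet{einmahl2012} itself. The method does not give the process-level limits of \citet{bucher2014} or the uniform bounds in growing dimension of \citet{bucher2026}, but the theorems above require neither.

\appendix

\section{Proofs}
\label{sec:proofs}

Let $n$ be so large that $2k\le n$. For $\vc{z}\in[0,2]^d$, put $\eta_i(\vc{z})=\mathbf{1}\{U_{ij}\le kz_j/n\text{ for some }j\}$ and
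\[
  T_n(\vc{z})=\frac1k\sum_{i=1}^n\eta_i(\vc{z}),\qquad
  \ell_n(\vc{z})=\EE\,T_n(\vc{z}),\qquad
  W_n(\vc{z})=\sqrt{k}\,\{T_n(\vc{z})-\ell_n(\vc{z})\}.
\]
Then $0\le\ell_n(\vc{z})\le\norm{\vc{z}}_1$ and $\ell_n(z_j\vc{e}_j)=z_j$, and $\ell_n\to\ell$ pointwise by \eqref{eq:ell}. We discard the null event on which some $U_{ij}$ is zero or some column $U_{1j},\ldots,U_{nj}$ has a tie. In particular, $W_n(\vc{0})=0$.

The indicators $\eta_1(\vc{z})$ and $\eta_1(\vc{x})$ can only differ if some $U_{1j}$ lies between $kz_j/n$ and $kx_j/n$. By independence of the observations,
\begin{equation}\label{eq:var}
  \EE\bigl[\{W_n(\vc{z})-W_n(\vc{x})\}^2\bigr]
  \le\frac nk\,\Pr[\eta_1(\vc{z})\ne\eta_1(\vc{x})]
  \le\norm{\vc{z}-\vc{x}}_1,
  \qquad \vc{x},\vc{z}\in[0,2]^d.
\end{equation}

\begin{lem}[Counting]\label{lem:count}
For all $\vc{x}\in[0,1]^d$ and $\vc{z}\in[0,2]^d$,
\[
  \bigl|\lhat(\vc{x})-T_n(\vc{z})\bigr|\le\sum_{j=1}^d\bigl|T_n(z_j\vc{e}_j)-x_j\bigr|+\frac{d}{2k}.
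\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $S_j=\{i:R_{ij}^n>n+\frac12-kx_j\}$ and $S_j'=\{i:U_{ij}\le kz_j/n\}$. Each of the two sets indexes a certain number of the largest observations in column $j$, so one contains the other. Hence
\[
  k\,\bigl|\lhat(\vc{x})-T_n(\vc{z})\bigr|
  =\Bigl|\#\bigcup_jS_j-\#\bigcup_jS_j'\Bigr|
  \le\sum_j\#(S_j\mathbin{\triangle}S_j')
  =\sum_j|\#S_j-\#S_j'|.
\]
Here $\#S_j'=kT_n(z_j\vc{e}_j)$, while $\#S_j=\lceil kx_j-\frac12\rceil$ is within $\frac12$ of $kx_j$.
\end{proof}

The empirical counterpart of $B$ and the linearization error are
\[
  B_n(\vc{x})=W_n(\vc{x})-\sum_{j=1}^d\dot\ell_j(\vc{x})\,W_n(x_j\vc{e}_j),
  \qquad
  \rho_n(\vc{x})=\sqrt{k}\,\{\lhat(\vc{x})-\ell(\vc{x})\}-B_n(\vc{x}).
\]

\begin{lem}[Linearization]\label{lem:linear}
Under (C3) and (C4), $\EE|\rho_n(\vc{x})|$ is bounded uniformly in $n$ and $\vc{x}\in[0,1]^d$. It tends to zero at every $\vc{x}\in(0,1)^d$ at which $\ell$ is differentiable.
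\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
For $\vc{z}\ne\vc{0}$, apply (C3) at the point $\vc{z}/\norm{\vc{z}}_1$ with $t=k\norm{\vc{z}}_1/n$. By homogeneity of $\ell$ and by (C4),
\[
  b_n:=\sqrt{k}\sup_{\vc{z}\in[0,2]^d}|\ell_n(\vc{z})-\ell(\vc{z})|=O\bigl(\sqrt{k}\,(k/n)^\alpha\bigr)\to0.
\]

Fix $\vc{x}\in[0,1]^d$ and let $\vc{Z}_n$ have components $Z_{nj}=W_n(x_j\vc{e}_j)$. By \eqref{eq:var}, $\EE Z_{nj}^2\le1$. Let $\vc{a}\in\RR^d$ be a deterministic vector such that $\vc{z}=\vc{x}-\vc{a}/\sqrt{k}$ lies in $[0,2]^d$. The definitions give the identities
\begin{align*}
  \rho_n(\vc{x})&=\sqrt{k}\,\{\lhat(\vc{x})-T_n(\vc{z})\}+\dot\ell(\vc{x})^T(\vc{Z}_n-\vc{a})+\eps_{n0}(\vc{a}),\\
  \sqrt{k}\,\{T_n(z_j\vc{e}_j)-x_j\}&=Z_{nj}-a_j+\eps_{nj}(\vc{a}),\qquad j=1,\ldots,d,
\end{align*}
where
\begin{align*}
  \eps_{n0}(\vc{a})&=\{W_n(\vc{z})-W_n(\vc{x})\}+\sqrt{k}\,\{\ell_n(\vc{z})-\ell(\vc{z})\}
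  +\sqrt{k}\,\{\ell(\vc{z})-\ell(\vc{x})-\dot\ell(\vc{x})^T(\vc{z}-\vc{x})\},\\
  \eps_{nj}(\vc{a})&=W_n(z_j\vc{e}_j)-W_n(x_j\vc{e}_j).
\end{align*}
Lemma~\ref{lem:count} and the bounds $0\le\dot\ell_j\le1$ now yield
\begin{equation}\label{eq:key}
  |\rho_n(\vc{x})|\le2\norm{\vc{Z}_n-\vc{a}}_1+r_n(\vc{a}),
  \qquad
  r_n(\vc{a}):=\sum_{j=0}^d|\eps_{nj}(\vc{a})|+\frac{d}{2\sqrt{k}}.
\end{equation}
Taking $\vc{a}=\vc{0}$ gives $\EE|\rho_n(\vc{x})|\le3d+b_n$, which is the first claim.

Suppose next that $\ell$ is differentiable at $\vc{x}\in(0,1)^d$. For each fixed $\vc{a}$, we have $\vc{z}\in[0,2]^d$ for all large $n$, and $\EE\,r_n(\vc{a})\to0$. Indeed, the increments of $W_n$ have second moments at most $\norm{\vc{a}}_1/\sqrt{k}$ by \eqref{eq:var}. The second term of $\eps_{n0}(\vc{a})$ is bounded by $b_n$, and the third tends to zero by differentiability.

For a positive integer $s$, consider the finite grid $\mathcal{G}=\{i/s:i\in\mathbb{Z},\ |i|\le s^2\}$. Every real number $v$ is within $(1+v^2)/s$ of $\mathcal{G}$: the distance is at most $1/s$ if $|v|\le s$, and at most $|v|\le v^2/s$ otherwise. For large $n$, inequality \eqref{eq:key} holds for all $\vc{a}\in\mathcal{G}^d$ simultaneously. Using it at a grid point nearest to $\vc{Z}_n$, we obtain
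\[
  |\rho_n(\vc{x})|\le\frac2s\sum_{j=1}^d(1+Z_{nj}^2)+\sum_{\vc{a}\in\mathcal{G}^d}r_n(\vc{a}).
\]
The grid does not depend on $n$, so $\limsup_n\EE|\rho_n(\vc{x})|\le4d/s$. Let $s\to\infty$.
\end{proof}

The final lemma is deterministic. In it, $(y,A)$ ranges over the Euclidean space of pairs formed by a vector in $\RR^q$ and a symmetric $q\times q$ matrix.

\begin{lem}[Minimization]\label{lem:min}
Let $\psi$, $\theta_0$ and $\Omega$ be as in Theorem~\ref{thm:cons}. There are an open ball $N$ centred at $(y_0,\Omega)$ and a $C^1$ map $h$ on $N$ such that $h(y,A)$ is the unique minimizer of $\theta\mapsto\norm{y-\psi(\theta)}_A^2$ over $\Theta$. Moreover, $h(y_0,A)=\theta_0$ whenever $(y_0,A)\in N$, and
\[
  \partial_yh(y_0,\Omega)=D:=(J^T\Omega J)^{-1}J^T\Omega.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:min}]
On an open neighbourhood of $\theta_0$ where $\psi$ is $C^2$, the gradient of the criterion is $-2G$, with
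\[
  G(\theta,y,A)=\dot\psi(\theta)^TA\,\{y-\psi(\theta)\}.
\]
The map $G$ is $C^1$. At $(\theta_0,y_0,\Omega)$ we have $G=0$ and $\partial_yG=J^T\Omega$, and $\partial_\theta G=-J^T\Omega J$ is invertible. Take $V$, $N$ and $h$ from (T3), so that $\partial_yh(y_0,\Omega)=D$. It remains to identify $h$ with the global minimizer.

Let $K\subset V$ be a closed ball of positive radius centred at $\theta_0$. For $A$ close to $\Omega$, the matrix $A$ is positive definite and $\frac12\norm{\cdot}_\Omega\le\norm{\cdot}_A\le2\norm{\cdot}_\Omega$. If $\theta\in\Theta$ fits at least as well as $\theta_0$, that is, if $\norm{y-\psi(\theta)}_A\le\norm{y-y_0}_A$, then by the triangle inequality
\[
  \norm{\psi(\theta)-y_0}_\Omega\le2\norm{\psi(\theta)-y_0}_A\le4\norm{y-y_0}_A\le8\norm{y-y_0}_\Omega.
\]
As $\psi^{-1}$ is continuous at $y_0$, we can shrink $N$ to a ball on which this forces $\theta\in K$. The criterion attains a minimum on the compact set $K$, and this minimum is then global. Every global minimizer lies in $K\subset V$, is a zero of $G(\cdot,y,A)$, and hence equals $h(y,A)$. Finally, if $y=y_0$, the criterion vanishes at $\theta_0$, so $h(y_0,A)=\theta_0$.
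\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Lemma~\ref{lem:count} with $\vc{z}=\vc{x}$ and inequality \eqref{eq:var} give, for $\vc{x}\in[0,1]^d$,
\[
  \EE\bigl|\lhat(\vc{x})-\ell(\vc{x})\bigr|\le\frac{d+\sqrt{d}}{\sqrt{k}}+\frac{d}{2k}+|\ell_n(\vc{x})-\ell(\vc{x})|.
\]
The right-hand side is uniformly bounded and tends to zero. By Fubini's theorem and dominated convergence, $y_n\pto y_0$. Together with (C2), this shows that $(y_n,\Omegan)\in N$ with probability tending to one. On that event, \eqref{eq:criterion} has the unique minimizer $\widehat\theta_n=h(y_n,\Omegan)$ by Lemma~\ref{lem:min}. Continuity of $h$ gives $\widehat\theta_n\pto h(y_0,\Omega)=\theta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:an}]
Let $\pi(m)=(u,v)$. The bivariate sample $(X_{iu},X_{iv})$, $i=1,\ldots,n$, inherits (C3), and its linearization error at $(x_u,x_v)$ is $\rho_n(x_u\vc{e}_u+x_v\vc{e}_v)$. Its stable tail dependence function is differentiable almost everywhere on $(0,1)^2$ by (T1). Lemma~\ref{lem:linear}, applied to this sample, and dominated convergence give $\int\EE|\rho_n|\,\diff\mu_m\to0$. By Fubini's theorem,
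\[
  \sqrt{k}\,(y_n-y_0)=\int B_n\,\diff\mu+o_{\Pr}(1).
\]

Since $W_n=k^{-1/2}\sum_i(\eta_i-\EE\eta_i)$, the vector $\int B_n\,\diff\mu$ is a sum of $n$ independent centred vectors, with components bounded by $(d+1)/\sqrt{k}$. To find its covariance matrix, note that $\eta_i(\vc{x})\eta_i(\vc{x}')=\eta_i(\vc{x})+\eta_i(\vc{x}')-\eta_i(\vc{x}\vee\vc{x}')$. Therefore
\[
  \EE[W_n(\vc{x})W_n(\vc{x}')]=\ell_n(\vc{x})+\ell_n(\vc{x}')-\ell_n(\vc{x}\vee\vc{x}')-\frac kn\,\ell_n(\vc{x})\,\ell_n(\vc{x}'),
\]
which converges boundedly to \eqref{eq:cov} for $\vc{x},\vc{x}'\in[0,1]^d$. The processes $B_n$ and $B$ are formed from $W_n$ and $W$ with the same bounded coefficients, so $\EE[B_n(\vc{x})B_n(\vc{x}')]$ converges boundedly to $\EE[B(\vc{x})B(\vc{x}')]$. Integrating, we find $\operatorname{Cov}(\int B_n\,\diff\mu)\to\Gamma(\theta_0)$. By (T2),
\begin{equation}\label{eq:clt}
  \sqrt{k}\,(y_n-y_0)\dto\mathcal{N}_q(0,\Gamma(\theta_0)).
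\end{equation}

If $(y_n,\Omegan)$ lies in the ball $N$, then so does the segment joining it to $(y_0,\Omegan)$. On this event, whose probability tends to one, Lemma~\ref{lem:min} gives
\[
  \widehat\theta_n-\theta_0=h(y_n,\Omegan)-h(y_0,\Omegan)
  =\Bigl\{\int_0^1\partial_yh\bigl(y_0+t(y_n-y_0),\Omegan\bigr)\,\diff t\Bigr\}(y_n-y_0).
\]
The matrix in braces converges in probability to $D$, because $\partial_yh$ is continuous. By \eqref{eq:clt} and Slutsky's lemma, $\sqrt{k}\,(\widehat\theta_n-\theta_0)$ is asymptotically centred normal with covariance matrix $D\,\Gamma(\theta_0)D^T=M(\theta_0)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
By (C6), $\ell(\cdot\,;\theta)\to\ell$ pointwise as $\theta\to\theta_0$. For $0<\delta<x_j$, convexity gives
\[
  \frac{\ell(\vc{x};\theta)-\ell(\vc{x}-\delta\vc{e}_j;\theta)}{\delta}
  \le\dot\ell_j(\vc{x};\theta)\le
  \frac{\ell(\vc{x}+\delta\vc{e}_j;\theta)-\ell(\vc{x};\theta)}{\delta}.
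\]
Let $\theta\to\theta_0$ and then $\delta\downarrow0$. By (T1), $\dot\ell_j(\vc{x};\theta)\to\dot\ell_j(\vc{x})$ for $\mu_m$-almost every $\vc{x}$ and both indices $j$ in $\pi(m)$. Dominated convergence in \eqref{eq:gamma} shows that $\Gamma$ is continuous at $\theta_0$. By (C5), $\Omegan$ is well defined with probability tending to one; take it to be the identity matrix otherwise. Then (C2) holds with $\Omega=\Gamma(\theta_0)^{-1}$, and Theorem~\ref{thm:an} gives the stated limit.

For general $\Omega$, put $D_*=\Mopt J^T\Gamma(\theta_0)^{-1}$. Since $DJ=D_*J=I_p$, we have $D\,\Gamma(\theta_0)D_*^T=D_*\Gamma(\theta_0)D_*^T=\Mopt$. As in the Gauss--Markov theorem, it follows that
\[
  M(\theta_0)-\Mopt=(D-D_*)\,\Gamma(\theta_0)\,(D-D_*)^T,
\]
which is positive semi-definite.
\end{proof}

\renewcommand\refname{REFERENCES}
\end{document}
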